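# Beating the Trivial Algorithm for Selfish Network Design on Networks of Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closing some edges of a congested network can shorten every trip at equilibrium. With linear latencies, closing nothing is within a factor of $4/3$ of the best choice, and achieving any smaller constant is NP-hard. Fotakis, Kaporis, and Spirakis gave an approximation scheme for networks with few short paths, with a running time exponential in the largest slope. We ask what short paths achieve on their own.

The *depth* of a network is the largest number of edges on a simple directed path. For single-commodity networks with arbitrary linear latencies, we prove:

- For every fixed $h$, the best subnetwork of a network of depth at most $h$ can be approximated in randomized polynomial time within a factor of $4/3-\delta(h)$. The constant $\delta(h)>0$ is very small, but it depends only on $h$.
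- For every $\varepsilon>0$, approximation within $40/31-\varepsilon$ is NP-hard, even on acyclic networks whose depth is a constant depending on $\varepsilon$.

So the $4/3$ barrier fails at every fixed depth, while a barrier of $1.29$ remains once the depth is a large enough constant.

## 1 Introduction

In *selfish routing*, a unit of traffic travels from a source $s$ to a destination $t$ through a directed network whose edges slow down as their load grows. The traffic settles in a *Nash flow*, in which all used paths have the same, minimum, latency. Braess [3] observed that deleting an edge can lower this latency. The *best subnetwork* problem asks for the set of deletions that lowers it most.

**Motivation and Previous Work.** For linear latencies, the Price of Anarchy is at most $4/3$ [20]. Hence the *trivial algorithm*, which deletes nothing, is a $4/3$-approximation. Roughgarden [19] proved that any smaller constant is NP-hard to achieve.

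Fotakis, Kaporis, and Spirakis [13] approached this barrier in two ways. For strictly increasing latencies, they obtained a ratio of $4/3-\delta$. Their $\delta$ depends on the instance, and it is not bounded away from zero even on Braess's four-vertex network. For networks with polynomially many paths of polylogarithmic length, they gave an additive approximation scheme with running time $m^{O(\alpha^2\,\mathrm{polylog}(m)/\varepsilon^2)}$, where $m$ is the number of edges and $\alpha$ is the largest slope. This scheme was later adapted to random networks [12] and refined through an approximate Carathéodory theorem [9].

These schemes enumerate flows that use few paths, so they need moderate slopes. But if the traffic must spread over $n$ narrow roads, the natural slopes are of order $n$. The two results of [13] thus suggest a question that seems not to have been considered: *do short paths alone, with no assumption on the coefficients, give a ratio of $4/3-\delta$ for a uniform $\delta$?*

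**Contribution.** We show that they do (cf. Theorem 1). We also show that the problem stays hard to approximate within $1.29$ on acyclic networks of constant depth (cf. Theorem 2). To our knowledge, this is the first constant ratio below $4/3$ on a class of networks where the problem is hard to approximate. The lower bound does not follow from [19], whose reduction starts from the two disjoint paths problem. That problem is easy both at constant depth and on acyclic graphs [11].

If edge removal can gain almost $4/3$, then twice the best flow nearly fits into capacities defined by the Nash flow. This turns network design into a cut problem: a solution of value about $1$ is given, a much better one is promised, and we must find one of value $1+\Omega(1)$. We do so by moving a small random set of vertices across the cut. An exchange argument shows that the loss is of lower order than the gain.

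Several ingredients come from elsewhere. Lemma 1 is an algorithmic form of the theorem of Cole, Dodis, and Roughgarden [7] that taxes do no better than edge removal for linear latencies. Identity (1) retains the error terms in the proof of the $4/3$ bound in [8]. Our Linear Program uses the path variables developed for Directed Steiner Tree [14, 18], within the round-or-cut method [4]. Splitting a distribution of paths into a core and a spread remainder is familiar from work on sunflowers [1].

**Other Related Work.** The networks that never exhibit the paradox are characterized in [17, 5]. Ratios below $4/3$ are known for other interventions, such as modifying the latencies of a fixed number of parallel links [6] and buying capacity [15]. Improving edges under a budget is studied in [2].

## 2 Model, Preliminaries, and Results

**Instances.** An instance is a directed network $G(V,E)$ with a source $s$, a destination $t$, traffic rate $1$, and latencies $\ell_e(x)=a_ex+b_e$ with rational $a_e,b_e\ge0$. We assume that no edge enters $s$ or leaves $t$, and that every vertex lies on an $s$–$t$ walk. The *depth* of $G$ is the maximum number of edges on a simple directed path. For acyclic $G$, this is the maximum number of edges on an $s$–$t$ path.

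**Flows.** A flow is a non-negative vector indexed by the edges. The *supply* of a vertex is its net outflow. We cancel cycles whenever convenient, and *deleting paths* from a flow refers to a decomposition into simple paths. The edges used by $g$ form the subnetwork $G_g$.

**Nash Flows.** A unit $s$–$t$ flow is a Nash flow if it uses only minimum latency paths. An acyclic Nash flow can be computed exactly in polynomial time by convex quadratic programming [16]. All Nash flows of a subnetwork $H$ have the same latency $L(H)$, and every $s$–$t$ path made of used edges has this latency. A *best subnetwork* $H^B$ minimizes $L(H)$.

By the next lemma, our algorithm need not construct an equilibrium.

**Lemma 1.** *Let $g$ be an acyclic unit $s$–$t$ flow under which every $s$–$t$ path of $G_g$ has latency at most $\Lambda$. Then a subnetwork $H$ with $L(H)\le\Lambda$ can be computed in polynomial time.*

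*Proof.* Start with $H=G_g$. For unit flows $x,\mu$ in $H$, let $B(x,\mu)=\sum_e\mu_e\ell_e(x_e)$. Since $H$ is acyclic, $\max_\mu B(x,\mu)$ is the largest latency of an $s$–$t$ path under $x$. Hence $\min_x\max_\mu B\le\Lambda$.

The function $B$ is affine in each argument, so we can compute a saddle point $(x,\mu)$ by linear programming. If $x$ leaves an edge of $H$ unused, replace $H$ by $G_x$ and repeat. This does not increase the min-max value.

Eventually $x$ uses every edge, so it lies in the relative interior of the flow polytope. As $x$ minimizes the affine function $B(\cdot,\mu)$, that function is constant on the polytope. For a Nash flow $f$ of $H$, we get $L(H)\le B(f,\mu)=B(x,\mu)\le\Lambda$. □

### 2.1 Problem Definitions and Results

Following [13], BSubEL is the problem of finding $H^B$ and $L(H^B)$.

**Theorem 1.** *For every $h$, there are $\delta(h)>0$ and a randomized polynomial-time algorithm with the following guarantee. Given an instance with linear latencies and depth at most $h$, it returns, with probability at least $1/2$, a subnetwork $H$ with $L(H)\le(4/3-\delta(h))\,L(H^B)$.*

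The degree of the polynomial grows with $h$, and we make no attempt to optimize $\delta(h)$. Repetition raises the success probability.

**Theorem 2.** *For every $\varepsilon\in(0,1/4)$, there is an $h=O(\varepsilon^{-1}\log^2(1/\varepsilon))$ such that approximating* BSubEL *within $40/31-\varepsilon$ is NP-hard on acyclic networks with linear latencies and depth at most $h$.*

**The Cut Problem.** Theorem 1 rests on an auxiliary problem. A *cut instance* is a network $G$ of depth at most $h$ with rational capacities $c_e\ge0$. Each edge is *steep* or *flat*, and the steep edges have total capacity at most $h$. We let $w_v$ be the total capacity of the steep edges leaving $v$. A flow has *congestion* $\Gamma$ if it is at most $c_e$ on steep edges and at most $\Gamma c_e$ on flat edges.

A *cut* is a set $S$ with $s\in S$ and $t\notin S$. We obtain $G[S]$ from $G$ by deleting the flat edges that leave $S$. For $X\subseteq V\setminus\{t\}$, we obtain $G[S,X]$ by also deleting all flat edges with tail in $X\setminus S$. Note that $G[S,X]\subseteq G[S\cup X]$.

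The instance comes with an initial cut $S^\circ$. It is *$\eta$-promising* if there are a set $X^*\subseteq V\setminus\{t\}$, numbers $r_v\in[0,w_v]$ supported on $X^*\setminus\{s\}$ with $\sum_vr_v\ge1/2$, and two flows of congestion $1$:

- an acyclic flow $g^{\rm in}$, on flat edges inside $X^*$, that sends $r_v$ units from $s$ to each $v$;
- a flow $g^{\rm out}$ to $t$ in $G[S^\circ,X^*]$, with supply in $[1-\eta,1]$ at $s$ and supply $r_v$ at each $v\ne s,t$.

The algorithm is not given $X^*$, $r$, or these flows.

**Theorem 3.** *For every $h$, there are $\eta_0,\delta_0\in(0,1/10]$, $\Gamma^*\ge1$, and a randomized polynomial-time algorithm with the following guarantee. Given an $\eta_0$-promising cut instance, it finds, with probability at least $1/2$, a cut $S$ and an $s$–$t$ flow in $G[S]$ of value $1+\delta_0$ and congestion $\Gamma^*$.*

Section 3 derives Theorem 1 from Theorem 3. Sections 4 and 5 prove Theorem 3, and Section 6 proves Theorem 2.

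## 3 Reducing the Best Subnetwork to the Cut Problem

We may assume that $L(G)>0$, and we scale the latencies so that $L(G)=1$. Let $f$ be an acyclic Nash flow of $G$, and let $\pi_v$ be the distance from $s$ to $v$ under the lengths $\ell_e(f_e)$. The *slack* of $e=(u,v)$ is $\mathrm{sl}_e=\ell_e(f_e)-(\pi_v-\pi_u)\ge0$. It is zero when $f_e>0$.

Let $g$ be an acyclic Nash flow of $H^B$, with distances $\phi_v$ in $H^B$. We have $\sum_eg_e\ell_e(f_e)=1+\sum_eg_e\mathrm{sl}_e$ and $\sum_ea_ef_e^2=1-\sum_eb_ef_e$. Completing the square in $L(H^B)=\sum_eg_e\ell_e(g_e)$ gives

$$L(H^B)=\frac34+\sum_eg_e\,\mathrm{sl}_e+\sum_ea_e\Big(g_e-\frac{f_e}2\Big)^2+\frac14\sum_eb_ef_e.\tag{1}$$

With the constants of Theorem 3, set

$$\xi=\frac{\eta_0}{10h},\qquad\vartheta=\min\Big\{\xi,\frac{\delta_0}{20h\Gamma^*}\Big\},\qquad N=\Big\lceil\frac{2h}\xi\Big\rceil,\qquad\eta=\Big(\frac{\xi\vartheta^{N+1}}4\Big)^2.$$

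For each $\gamma\in\{\vartheta,\dots,\vartheta^N\}$, let $\gamma'=\vartheta\gamma$. Then $h\gamma'\le\gamma/200$ and $\sqrt\eta\le\xi\gamma'/4$. Each $\gamma$ defines a cut instance:

- An edge is steep if $a_ef_e\ge\gamma$, and then $c_e=f_e$.
- An edge is flat if $a_ef_e\le\gamma'$ and $\mathrm{sl}_e\le\gamma'$, and then $c_e=\min\{2,4\gamma'/a_e\}$, read as $2$ if $a_e=0$.
- All other edges are removed, and $S^\circ=\{v:\pi_v\le\gamma/2\}$.

The total steep capacity is at most $\sum_ef_e\le h$.

**Lemma 2.** *If $L(H^B)\le3/4+\eta$, one of these $N$ cut instances is $\eta_0$-promising.*

*Proof.* Call $e$ *medium* if $\gamma'<a_ef_e<\gamma$. Since $\sum_e(f_e+g_e)\le2h$, we can fix $\gamma$ so that the sum of $f_e+g_e$ over the medium edges is at most $\xi$.

Call $e$ *typical* if it is steep or flat and $a_e|g_e-f_e/2|\le\gamma'$. By (1) and Cauchy–Schwarz, $\sum_eg_ea_e|g_e-f_e/2|\le\sqrt\eta$. So, in a path decomposition of $g$, the paths containing an atypical edge have weight at most $\xi+(\eta+\sqrt\eta)/\gamma'\le2\xi$.

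Let $\hat g$ consist of the other paths, multiplied by $2/(1+2\vartheta)$. Its value is at least $3/2$. A typical steep edge has $g_e\le f_e/2+\vartheta f_e$, and a typical flat edge has $a_eg_e\le2\gamma'$. Hence $\hat g$ has congestion $1$.

Let $\psi=\pi-\phi$. Along an edge used by $g$, $\psi$ increases by $a_e(f_e-g_e)-\mathrm{sl}_e$. This lies in $[-2\gamma',2\gamma']$ for typical flat edges, and is at least $\gamma/2-\gamma'$ for typical steep edges. Since $\psi_t\ge1/4-\eta$, every path of $\hat g$ has a steep edge.

On each path of $\hat g$, call the vertices up to and including the tail of the first steep edge *early*, and the others *late*. Let $X^*$ be the set of early vertices of all these paths. Early vertices have $\psi\le2h\gamma'$ and late ones have $\psi\ge\gamma/2-2h\gamma'$, so no late vertex is in $X^*$. Moreover, $\pi$ rises by at least $\gamma$ along a steep edge and falls by at most $\gamma'$ along a flat one. So no late vertex is in $S^\circ$.

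Let $E_0$ be the set of steep edges whose tail has $\pi\le\gamma/4$. They all leave $S^\circ$, and $\pi$ is non-decreasing along the paths of $f$. Thus $f(E_0)\le1$.

By (1), the paths of $f$ with $\sum b_e>\gamma'$ have weight at most $4\eta/\gamma'\le\xi$. Any other path of $f$ without a medium edge meets its first steep edge at $\pi\le(h+1)\gamma'$. Hence $f(E_0)\ge1-2\xi$. Since $1/a_e\le f_e/\gamma$ on $E_0$, Cauchy–Schwarz gives $\sum_{e\in E_0}|g_e-f_e/2|\le\sqrt{\eta/\gamma}\le\xi$. Therefore

$$1\ \ge\ \hat g(E_0)\ \ge\ \frac{1-4\xi-4h\xi}{1+2\vartheta}\ \ge\ 1-\eta_0.$$

Call a path of $\hat g$ *blue* if it contains an edge of $E_0$, and *red* otherwise. An edge of $E_0$ has its tail in $S^\circ$, so it can only be the first steep edge of a path. Thus the blue paths have weight $\hat g(E_0)$, and the red paths have weight at least $1/2$. The early vertices of a blue path have $\pi\le\gamma/4+h\gamma'$, so they lie in $S^\circ$.

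Split each red path at the tail $v$ of its first steep edge. Here $v\ne s$, since $\pi_v>\gamma/4$. Let $r_v\le w_v$ be the weight of the paths split at $v$. The red prefixes form $g^{\rm in}$, and the red suffixes together with the blue paths form $g^{\rm out}$. Every flat edge of $g^{\rm out}$ lies inside $S^\circ$ or has a late tail, so it belongs to $G[S^\circ,X^*]$. □

*Proof of Theorem 1.* Run the algorithm of Theorem 3 on all $N$ cut instances. Suppose that it returns a cut $S$ and a flow. Cancel cycles and divide by $1+\delta_0$ to obtain a unit flow $x$. For $e=(u,v)$,

$$\ell_e(x_e)\le\begin{cases}\pi_v-\pi_u-\gamma\delta_0/2&\text{if $e$ is steep,}\\ \pi_v-\pi_u+5\Gamma^*\gamma'&\text{if $e$ is flat.}\end{cases}$$

Every $s$–$t$ path of $G[S]$ leaves $S$ by a steep edge, so its latency is at most $1-\gamma\delta_0/2+5h\Gamma^*\gamma'\le1-\gamma\delta_0/4$. Lemma 1 then gives a subnetwork $H$ with $L(H)\le1-\vartheta^N\delta_0/4$.

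We return such an $H$ if one is found, and $G$ otherwise. If $L(H^B)>3/4+\eta$, the ratio is at most $1/(3/4+\eta)$. Otherwise, by Lemma 2, we find $H$ with probability at least $1/2$. Since $L(H^B)\ge3/4$ by (1), the ratio is then at most $\frac43(1-\vartheta^N\delta_0/4)$. □

## 4 Growing a Cut from Candidate Chains

Fix a promising cut instance. In this section we are given short sequences of vertices, some of which lie in the unknown set $X^*$. We show how to move a constant share of these into the cut while losing very little flow.

A *chain family of length $k$* consists of a set $J$ of *terminals* and a *chain* $C_v$ for each $v\in J$. A chain is a sequence of $k$ distinct vertices of $V\setminus\{s,t\}$, and $C_v$ ends at $v$.

The distinct non-empty prefixes of the chains are called *nodes*. Ordered by extension, they form a forest $T$, whose leaves correspond to the terminals. We write $v(a)$ for the last vertex of node $a$. The family has *multiplicity* $D$ if every vertex equals $v(a)$ for at most $D$ nodes $a$.

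A node is *true* if all its vertices lie in $X^*$, and a terminal is true if its chain is. For $J'\subseteq J$, let $R(J')$ be the sum of $r_v$ over the true terminals of $J'$.

A *$J'$-flow* is a flow to $t$ with supply $\sigma_s\in[0,1]$ at $s$, supply $\sigma_v\in[0,r_v]$ at each true $v\in J'$, and supply zero at every other vertex except $t$. Its *deficiency* is $1+R(J')-\sigma_s-\sum_v\sigma_v$.

**Lemma 3.** *For all $k\le h$, $D\ge1$, and $\beta\in(0,1)$, there are constants $\eta,\epsilon,\Gamma>0$ and a randomized polynomial-time procedure that maps a cut instance and a chain family of length $k$ and multiplicity $D$ to a cut $S$. Suppose that the instance is $\eta$-promising and $R(J)\ge\beta$. Then, with probability at least $\epsilon$, there exist*

- *a set $J'\subseteq J$ whose chains all lie in $S$, and*
- *a $J'$-flow in $G[S]$ of congestion $\Gamma$ and deficiency at most $R(J')/2-\epsilon$.*

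The procedure has one stage for each level of $T$. We first describe its state and two tools.

**Ports.** Let $u_v$ be the total capacity of the steep edges entering $v$. A *port system* for a cut $S$ is a weighted family $x$ of simple flat paths to $t$ that avoid $S$. We require that, for each $v\notin S\cup\{t\}$, the paths starting at $v$ have total weight $u_v$. These paths are the *ports*, and their total weight is at most $h$. We write $x(X)$ for the weight of the ports that meet $X$.

**Lemma 4.** *Given a cut $S'$ and $\Gamma'>0$, we can compute in polynomial time a cut $S''\supseteq S'$ and a port system for $S''$ of congestion $\Gamma'$, such that the flat edges from $S''\setminus S'$ to $V\setminus S''$ have total capacity at most $h/\Gamma'$.*

*Proof.* Take the flat edges inside $V\setminus S'$, with capacities $\Gamma'c_e$. Join a new source to each $v\notin S'\cup\{t\}$ by an edge of capacity $u_v$. Compute a maximum flow to $t$ and a minimum cut. Let $U\subseteq V$ be the source side of that cut, and let $S''=S'\cup U$.

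The minimum cut has capacity at most $h$, which gives the stated bound. The flow saturates the source edges of the vertices outside $U$, and its paths that start outside $U$ never enter $U$. These paths form the port system. □

**The State.** After $i$ stages, the procedure holds a cut $S$, a port system $x$ for $S$ of congestion $\Gamma_i$, and a set of *selected* nodes of length $i$, all of whose vertices lie in $S$. A node is *live* if it properly extends a selected node. The set $J_i$ consists of the terminals whose chain has a selected node as a prefix. Initially all nodes are live and $J_0=J$.

The *load* $\lambda_g(v)$ of a flow $g$ is its total on the flat edges leaving $v$ if $v\notin S$, and is zero if $v\in S$. We let $\lambda_g(X)=\sum_{v\in X}\lambda_g(v)$.

The analysis maintains a *witness*, which the procedure does not know. It is a $J_i$-flow $g$ in $G[S]$ of congestion $\Gamma_i$, such that $\lambda_g(v(a))=0$ for every true live node $a$. We denote its deficiency by $d$.

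For $X\subseteq V\setminus\{t\}$, let $\mathcal N(X)$ be the network $G[S,X]$ with two changes. The flat capacities are multiplied by $\Gamma_i$. Each port $P$ that avoids $X$ contributes a *port edge*, from the first vertex of $P$ to $t$, whose capacity is the weight of $P$. Port edges do not count towards loads.

Let $\mathrm{Val}(X)$ be the smaller of $1$ and the maximum $s$–$t$ flow value in $\mathcal N(X)$. This function is computable in polynomial time and non-increasing in $X$, and $\mathrm{Val}(\emptyset)\ge1-d$.

The next lemma is the exchange argument. It says that a small set $X$, however badly chosen, can be accommodated by a small change of the witness.

**Lemma 5.** *Let $X\subseteq V\setminus\{t\}$ and $\Delta_X=d+x(X)+\lambda_g(X)$. There are a $J_i$-flow $g'$ in $\mathcal N(X)$ and numbers $\chi_X(v)\ge0$, for $v\ne t$, such that:*

1. *$g'$ has supply at least $\mathrm{Val}(X)$ at $s$, and deficiency at most $\Delta_X$.*
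2. *$\sum_v\chi_X(v)\le h\Delta_X$.*
3. *For every $v\neq t$, the load $\lambda_{g'}(v)$ plus the flow of $g'$ on the port edges of ports containing $v$ is at most $\lambda_g(v)+\chi_X(v)$.*

*Consequently, $\mathrm{Val}(X)-\mathrm{Val}(X\cup\{v(a)\})\le\chi_X(v(a))$ for every true live node $a$.*

*Proof.* Among the $s$–$t$ flows of value $\mathrm{Val}(X)$ in $\mathcal N(X)$, let $y$ minimize the total flow on non-port edges. Then $y$ is acyclic. If $y$ leaves a vertex $v\notin S$ by a non-port edge, it saturates all port edges at $v$, since otherwise we could shortcut it.

The steep inflow of $v$ is at most $u_v$, and its flat inflow comes from outside $S$. Now restrict $y$ to the flat edges with tail outside $S$. In this restriction, the supply of each vertex $v$ is at most the weight of the ports that start at $v$ and meet $X$. So the restriction decomposes into paths of total weight at most $x(X)$, and

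$$\sum_v\lambda_y(v)\le h\,x(X).\tag{2}$$

Obtain $g^\circ$ from $g$ by deleting the paths that use a flat edge with tail in $X\setminus S$. This is a flow in $\mathcal N(X)$ of deficiency at most $d'=d+\lambda_g(X)$. If its supply at $s$ is at least $\mathrm{Val}(X)$, let $g'=g^\circ$.

Otherwise, decompose $y-g^\circ$ into paths and cycles that agree with the sign of $y-g^\circ$ on every edge. The paths starting at $s$ have total weight at most $d'$. Truncate each of them at its first visit to $t$, if there is one, and add them to $g^\circ$ to obtain $g'$.

The supply at $s$ is now $\mathrm{Val}(X)$. An added path either ends at $t$, or ends at a terminal and lowers its supply, which stays non-negative. So the deficiency does not grow. On every edge, $g'$ lies between $g^\circ$ and $y$. A port edge can only be the last edge of an added path, so $g'$ puts at most $d'$ on port edges in total.

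Let $\chi_X(v)$ be $\lambda_y(v)$ plus the flow of $g'$ on the port edges of ports containing $v$. Properties 1 and 3 are immediate. Property 2 follows from (2), since a port has at most $h$ vertices besides $t$.

For the last claim, recall that $\lambda_g(v(a))=0$. Keep only the paths of $g'$ that start at $s$, and delete those counted in property 3 for $v(a)$. The result is a flow in $\mathcal N(X\cup\{v(a)\})$. □

*Proof of Lemma 3.* Set

$$K=10Dh^2,\qquad B_i=(3K)^{i+1},\qquad\theta=\frac{\beta}{4(k+1)B_k},$$

$$q_i=\theta^{4^{k-i+1}},\qquad\Pi_i=q_1\cdots q_i,\qquad\zeta=\eta=\theta\,\Pi_k.$$

Comparing exponents gives $\sqrt{q_i}\le\theta q_{i+1}\cdots q_k$, and hence

$$q_i^{3/2}\,\Pi_{i-1}\le\zeta.\tag{3}$$

For a node $a$, let $\omega_a$ be $1/|T|$ plus the sum of $w_v$ over the terminals whose chain has $a$ as a prefix. Besides $d$, we track $R=R(J_i)$ and

$$M=\sum_{a\text{ live}}\big(\omega_a+x(\{v(a)\})+\lambda_g(v(a))\big).$$

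*Initialization.* Apply Lemma 4 to $S^\circ$ with $\Gamma_0=h/\zeta$. For the witness, take $g^{\rm out}$ and keep only the paths that start at $s$ or at a true terminal. Then delete the paths that use an edge outside $G[S]$. These have weight at most $\zeta$, so $d\le2\zeta$. The witness has total supply at most $2h$, so $M\le1+h^2+3Dh^2\le K$.

*Stage $i+1$.* Let $q=q_{i+1}$, and call the live nodes of length $i+1$ *roots*. For a set $A$ of roots, let $A_q$ contain each member of $A$ independently with probability $q$. Applied to a set of nodes, $\mathrm{Val}$ refers to their last vertices. Define

$$m(a\mid A)=\mathbb E\big[\mathrm{Val}(A_q)-\mathrm{Val}(A_q\cup\{a\})\big].$$

The stage has three steps.

1. Start with $A=\emptyset$. Estimate $m(a\mid A)$ within $\frac12\sqrt q\,\omega_a$ for every root $a\notin A$. If some estimate is at most $\frac32\sqrt q\,\omega_a$, add that root to $A$ and repeat.
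2. Draw a fresh sample $Z=A_q$. These are the new selected nodes. Let $X$ be the set of their last vertices.
3. Apply Lemma 4 to $S\cup X$ with $\Gamma'=h\Gamma_i/\zeta$, and let $S^+$ be the resulting cut. Keep the old ports that avoid $S^+$, and fill the missing weight at each vertex with scaled-down ports from Lemma 4. Set $\Gamma_{i+1}=2\Gamma_i+\Gamma'$.

Since $\omega_a\ge1/|T|$, polynomially many samples make all estimates accurate, except with an arbitrarily small constant probability. We analyze the ideal procedure in which inaccurate estimates are replaced by exact values, and account for the difference at the end.

Call the flat edges from $S^+\setminus(S\cup X)$ to $V\setminus S^+$ *boundary edges*. Their total capacity is at most $\zeta/\Gamma_i$. An old port that meets $S^+$ but not $X$ uses a boundary edge. So the new ports have total weight at most $x(X)+\zeta$.

Condition on the state before the stage and on the final set $A$. We claim that there is a new witness for which

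$$\begin{aligned}\mathbb E R^+&\ge qR-K(d+q^{3/2}M),\\ \mathbb E d^+&\le K(d+q^{3/2}M+\zeta),\\ \mathbb E M^+&\le K(d+qM+\zeta).\end{aligned}\tag{4}$$

All three bounds use $\mathbb E\Delta_X\le d+qM$.

*The bound on $R^+$.* Every root $a\notin A$ has $m(a\mid A)>\sqrt q\,\omega_a$. If $a$ is true, then $m(a\mid A)\le\mathbb E\chi_X(v(a))$ by Lemma 5. So the true roots outside $A$ have total $\omega$-weight at most $Dh(d+qM)/\sqrt q$.

Every true terminal of $J_i$ lies below a true root, and $r_v\le w_v$. Each root in $A$ is selected with probability $q$. Hence $\mathbb ER^+\ge q\big(R-Dh(d+qM)/\sqrt q\big)$, which gives the first bound.

*The new witness.* Let $Y\subseteq X$ be the set of last vertices of the selected roots that are *not* true. Apply Lemma 5 to $Y$, obtaining $g'$ and $\chi=\chi_Y$. These are independent of which true roots are selected. Let $W$ be the set of true nodes that have a member of $Z$ as a prefix. Modify $g'$ as follows.

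- Delete the paths that start at terminals outside $J_{i+1}$.
- For each $b\in W$, delete the paths that load $v(b)$ or use the port edge of a port containing $v(b)$. By property 3, these have total weight at most $\sum_{b\in W}\chi(v(b))$.
- Replace each port edge by its port. This gives a flow of congestion $2\Gamma_i$ in $G[S,X]$, with no load at $v(b)$ for any $b\in W$.
- Delete the paths that use a boundary edge. These have weight at most $2\zeta$.

The result lies in $G[S^+]$ and is a witness for the new state.

*The bound on $d^+$.* Let $\sigma'_v$ denote the supplies of $g'$. Then

$$d^+\le1-\mathrm{Val}(Y)+\sum_{\text{true }v\in J_{i+1}}(r_v-\sigma'_v)+\sum_{b\in W}\chi(v(b))+2\zeta.$$

Adding $a$ to $A$ in step 1 lowers $\mathbb E\,\mathrm{Val}(A_q)$ by $q\,m(a\mid A)\le2q^{3/2}\omega_a$. Therefore

$$\mathbb E[1-\mathrm{Val}(Y)]\le\mathbb E[1-\mathrm{Val}(X)]\le d+2q^{3/2}M.$$

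Given $Y$, each true root is selected with probability at most $q$. By properties 1 and 2, the two sums together have conditional expectation at most $q(1+Dh)\Delta_Y$. Since $\Delta_Y\le\Delta_X$, the second bound follows.

*The bound on $M^+$.* Each old term of $M$ survives with probability at most $q$. The new ports add at most $Dh(x(X)+\zeta)$. By properties 2 and 3, the change of witness adds at most $Dh\Delta_Y$. This completes the proof of (4).

*Solving the recurrences.* Let subscripts denote the values after $i$ stages. By (3), (4), and induction,

$$\mathbb EM_i\le B_i\Pi_i,\qquad\mathbb Ed_i\le B_i\zeta,\qquad\mathbb ER_{i+1}\ge q_{i+1}\mathbb ER_i-B_{i+1}\zeta.$$

It follows that

$$\mathbb E[R_k/2-d_k]\ge\beta\Pi_k/2-(k+1)B_k\zeta=\beta\Pi_k/4.$$

As $R_k/2-d_k\le h$, this quantity is at least $\beta\Pi_k/8$ with probability at least $\beta\Pi_k/(8h)$. Take $J'=J_k$, $\Gamma=\Gamma_k$, and $\epsilon=\beta\Pi_k/(16h)$, and let the estimates fail with probability at most $\epsilon$. □

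## 5 Finding the Candidate Chains

It remains to find a chain family with large $R(J)$, and to connect its terminals to $s$. We use one Linear Program for both tasks.

Let $\mathcal Q$ be the set of simple flat paths that start at $s$ and avoid $t$, including the trivial path $(s)$. Then $|\mathcal Q|\le(|E|+1)^h$. Let $\mathcal Q_v$ be the set of those that end at $v$, and write $w_Q=w_v$ for $Q\in\mathcal Q_v$. The program (LP) has variables $0\le y_Q\le z_Q$, with $z_{(s)}=1$ and $y_{(s)}=0$, and constraints

$$\sum_{Q'\in\mathcal Q_v\text{ with prefix }Q}z_{Q'}\le z_Q\qquad\text{for all }Q\in\mathcal Q,\ v\in V,\tag{5}$$

$$\sum_{Q\ni e}w_Qy_Q\le c_e\qquad\text{for all flat }e,\tag{6}$$

$$\sum_Qw_Qy_Q\ge1/2.\tag{7}$$

Taking $Q=(s)$ in (5) gives $\sum_{Q\in\mathcal Q_v}z_Q\le1$.

A promising instance yields a feasible point $(y^*,z^*)$. From a vertex reached by $g^{\rm in}$, walk backwards to $s$, choosing each incoming edge with probability proportional to its flow. Let $z^*_Q$ be the probability that the walk from the end of $Q$ traces $Q$, or zero if $Q$ has an unused edge. The Markov property gives (5).

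For $Q\in\mathcal Q_v$, let $y_Q^*=z^*_Qr_v/w_v$, or zero if $r_v=0$. Sending $r_v$ units along the walk from each $v$ reproduces $g^{\rm in}$, so (6) and (7) hold.

**Constants.** Let $\tau_1=1/(4h)$. For $k=1,\dots,h$ in turn, set $D_k=2^h/\tau_k$ and $\beta_k=\tau_k/(8h)$. Let $\eta_k,\epsilon_k,\bar\Gamma_k$ be the constants of Lemma 3 for $(k,D_k,\beta_k)$, and set

$$p_k=\frac{\epsilon_k}{4h^2},\qquad\tau_{k+1}=\frac{\tau_kp_k^h}{8h^2}.$$

The constants of Theorem 3 are

$$\eta_0=\min_k\eta_k,\qquad\delta_0=\min_k\frac{\epsilon_k}4,\qquad\Gamma^*=\max_k\Big(\bar\Gamma_k+\frac2{\tau_kp_k^h}\Big).$$

**Extracting Chains.** Let $(y,z)$ be feasible. A path *contains* a sequence $C$ of vertices of $V\setminus\{s\}$ if it visits them in that order, not necessarily consecutively. Let $y_v(C)$ be the sum of $y_Q$ over the paths $Q\in\mathcal Q_v$ that contain $C$.

For each $v$ with $y_v((v))\ge\tau_1$, let $C_v$ be a longest sequence that ends at $v$ and satisfies $y_v(C_v)\ge\tau_{|C_v|}$. By (7) and $\sum_vw_v\le h$, these vertices have total $w$-weight at least $1/4$. Choose $k$ so that $J=\{v:|C_v|=k\}$ has $w$-weight at least $1/(4h)$. Define the linear function

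$$\Phi(y')=\sum_{v\in J}w_v\,y'_v(C_v).$$

**Lemma 6.** *The chain family has multiplicity $D_k$. Moreover, $\Phi(y)\ge2\beta_k$ and $\Phi(y^*)\le R(J)$.*

*Proof.* Let $a$ be a prefix of $C_v$ that ends at $u$. Group the paths counted in $y_v(C_v)$ by their prefix up to $u$. By (5), the paths of $\mathcal Q_u$ that contain $a$ have total $z$-value at least $\tau_k$. Each path contains at most $2^h$ sequences, and $\mathcal Q_u$ has total $z$-value at most $1$. So at most $2^h/\tau_k$ nodes end at $u$.

The bound on $\Phi(y)$ follows from the choice of $J$. Finally, $w_vy_v^*(C_v)$ is at most $r_v$, and it is zero unless $C_v$ lies in $X^*$. □

A *trial* runs the procedure of Lemma 3 on this family and obtains a cut $S$. It then draws a set $F$ that contains each vertex other than $t$ independently with probability $p=p_k$. The trial *succeeds* if $G[S\cup F]$ has an $s$–$t$ flow of value $1+\delta_0$ and congestion $\Gamma^*$. One maximum flow computation decides this.

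**Lemma 7.** *If the instance is $\eta_0$-promising and $R(J)\ge\beta_k$, a trial succeeds with probability at least $\epsilon_k^2/(4h)$.*

*Proof.* Condition on the conclusion of Lemma 3, which provides a set $J'$ and an acyclic flow $g$ of deficiency $d$.

For $v\in J'$, let $\nu_v$ be the distribution proportional to $y$ on the paths of $\mathcal Q_v$ that contain $C_v$. For such a path $Q$, let $Q^-$ be its set of vertices outside $C_v\cup\{s\}$.

A vertex $u\notin C_v$ can be inserted into $C_v$ before $v$ in at most $h$ positions. By the maximality of $C_v$, it lies in $Q^-$ with probability at most $h\tau_{k+1}/\tau_k$. So, for two independent paths from $\nu_v$, the sets $Q^-$ intersect with probability at most $p^h/8$. Hence the random variable

$$\sum_Q\nu_v(Q)\,p^{-|Q^-|}\,\mathbf 1[Q^-\subseteq F]$$

has mean $1$ and variance at most $1/8$. By Chebyshev's inequality, with probability at least $1/2$ the paths with $Q^-\subseteq F$ have $\nu_v$-measure at least $p^h/2$. In that case we say that $v$ is *reached*.

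Delete from $g$ the paths that load a vertex of $F$, and those that start at an unreached terminal. The rest lies in $G[S\cup F]$. Send the remaining supply of each reached terminal $v$ from $s$ along the paths with $Q^-\subseteq F$, in proportion to $\nu_v$. These paths lie inside $S\cup F$, and $Q$ receives at most $2w_Qy_Q/(\tau_kp^h)$.

By (6), we obtain an $s$–$t$ flow of congestion $\Gamma^*$. Its value is at least

$$1-d+\sum_{\text{true reached }v\in J'}r_v-\lambda_g(F).$$

The total load of $g$ is at most $2h^2$. So this expression has expectation at least $1+\epsilon_k-2h^2p=1+\epsilon_k/2$. It never exceeds $1+h$, so it is at least $1+\epsilon_k/4$ with probability at least $\epsilon_k/(4h)$. □

*Proof of Theorem 3.* Maintain a polytope, initially the feasible region of (LP). In each round, compute its point $(y,z)$ of minimum Euclidean norm [16], extract a chain family, and run several trials. If one succeeds, return its cut and flow. Otherwise, add the constraint $\Phi\le\beta_k$. Stop if the polytope becomes empty.

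Let $\beta=\min_k\beta_k$. The coefficients of $\Phi$ are at most $h$. So, by Lemma 6, consecutive points are at distance at least $\beta/(h\sqrt{|\mathcal Q|})$. The new point lies in the old polytope, so the squared norm grows by at least the square of this distance. The squared norm never exceeds $2|\mathcal Q|$. Hence there are $O(h^2|\mathcal Q|^2/\beta^2)$ rounds, and the running time is polynomial for fixed $h$.

The algorithm can fail only if some round cuts off $(y^*,z^*)$. In such a round, $R(J)\ge\Phi(y^*)>\beta_k$, and yet all trials fail. By Lemma 7 and a union bound, $O_h(\log|\mathcal Q|)$ trials per round make the probability of this at most $1/2$. □

## 6 Proving Hardness at Constant Depth

We reduce from 3CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. Feige [10] proved that, for some constant $\kappa\in(0,1)$, it is NP-hard to distinguish satisfiable formulas of this form from those in which every assignment satisfies at most a $1-\kappa$ fraction of the clauses. We call the latter *no-formulas*.

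**Gadgets.** A *gadget* is an acyclic graph with special vertices $s'$ and $t'$, a set of *inputs*, and a set of *outputs*. The inputs carry positive weights that sum to $1$, and so do the outputs. No edge enters $s'$ or an input, and no edge leaves $t'$ or an output.

A gadget is *separable* if its vertices can be colored red and blue so that $s'$ reaches every output by a red path and every input reaches $t'$ by a blue path.

A set $S$ is *rooted* if $s'\in S$, $t'\notin S$, and every vertex of $S$ is reachable from $s'$ inside $S$. A vertex *escapes* if it has a path that avoids $S$ and ends at $t'$ or at an output. Let $\rho(S)$ be the weight of the outputs in $S$, and let $\beta(S)$ be the weight of the escaping inputs.

**Lemma 8.** *For every fixed $\delta\in(0,1/2)$, a formula can be transformed in polynomial time into a gadget of depth $O(\delta^{-1}\log^2(1/\delta))$ with two properties. If the formula is satisfiable, the gadget is separable. If it is a no-formula, then $\rho(S)+\beta(S)\le1+\delta$ for every rooted $S$.*

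*Proof.* We build three gadgets. The inequalities below concern a no-formula and a rooted set $S$.

*The gadget $A_0$.* For each literal there is a vertex, with an edge from $s'$ and an edge to $t'$. Each variable is an input, with edges to its two literals. Each clause is an output, with edges from its three literals. The weights are uniform. Given a satisfying assignment, color $s'$, the true literals, and the outputs red, and the rest blue. This shows separability.

Let $b$ be the fraction of variables with a literal outside $S$. Whenever exactly one literal of a variable is in $S$, make that literal true. Every clause in $S$ has a literal in $S$, so it is satisfied unless one of its variables has both literals in $S$. Hence $\rho\le1-\kappa+3(1-b)$, that is,

$$b\le1-\kappa/3+(1-\rho)/3.\tag{8}$$

Moreover, at most a $5(1-\rho)$ fraction of the variables occur in a clause outside $S$.

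*The gadget $A_1$.* It has $k_1$ levels, and level $1$ is a copy of $A_0$. Every input of level $j<k_1$ is identified with the vertex $t'$ of its own new copy of $A_0$ at level $j+1$. All vertices $s'$ are identified. The inputs of $A_1$ are those of the last level, with uniform weights. Its outputs are those of all levels, and each level shares the weight $1/k_1$ equally.

Let $\rho_j$ be the fraction of level-$j$ outputs in $S$. Let $\beta_j$ be the fraction of level-$j$ inputs that escape, with $\beta_0=1$. An input escapes either through an output of its own copy, or through the vertex $t'$ of that copy, which must then escape too. Inequality (8) holds in each copy, because a clause in $S$ still has one of its literals in $S$. Thus $\beta_j\le(1-\kappa/3)\beta_{j-1}+6(1-\rho_j)$, and so

$$\beta(S)\le(1-\kappa/3)^{k_1}+6k_1(1-\rho(S)).\tag{9}$$

*The gadget $A_2$.* It has $k_2$ levels, and level $1$ is a copy of $A_1$. Every output of level $j<k_2$ is identified with the vertex $s'$ of its own new copy of $A_1$ at level $j+1$. All weights in the new copy are multiplied by the current weight of that output. All vertices $t'$ are identified. The outputs of $A_2$ are those of the last level. Its inputs are those of all levels, with their weights divided by $k_2$.

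Now let $\rho_j$ be the weight of the level-$j$ outputs in $S$, with $\rho_0=1$. A copy whose vertex $s'$ is outside $S$ is disjoint from $S$, so $\rho_j$ is non-increasing. Every other copy satisfies (9). Therefore

$$\begin{aligned}\beta(S)&\le\frac1{k_2}\sum_{j=1}^{k_2}\Big(1-\rho_{j-1}+(1-\kappa/3)^{k_1}+6k_1(\rho_{j-1}-\rho_j)\Big)\\&\le1-\rho(S)+(1-\kappa/3)^{k_1}+\frac{6k_1}{k_2}.\end{aligned}$$

Choose $k_1=O(\log(1/\delta))$ and $k_2=O(k_1/\delta)$ so that the last two terms sum to at most $\delta$. The depth is at most $2k_1k_2$, and the size is polynomial for fixed $\delta$. Both compositions identify only vertices of equal color, so they preserve separability. □

*Proof of Theorem 2.* Take the gadget of Lemma 8 with $\delta=\varepsilon/2$, and give its edges latency $0$. Add the following edges, where $\mu_v$ denotes the weight of $v$.

| Edge | Latency |
|---|---|
| $(s,s')$ | $18$ |
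| $(t',t)$ | $14$ |
| $(s,v)$, for each input $v$ | $21x/\mu_v$ |
| $(v,t)$, for each output $v$ | $14x/\mu_v$ |

Suppose that the formula is satisfiable. Delete the gadget edges whose ends have different colors. Send $17/35$ units through $s'$ to the outputs, and $18/35$ units through the inputs to $t'$, both in proportion to the weights. Every remaining $s$–$t$ path has latency $124/5$. Hence $L(H^B)\le124/5$.

Now take a no-formula, and a Nash flow of some subnetwork with latency $\Lambda<32$. Let $S$ be the set of vertices reachable from $s'$ by used gadget edges. Then $t'\notin S$, since otherwise $\Lambda=18+14$. So $S$ is rooted, and we write $\rho=\rho(S)$ and $\beta=\beta(S)$. We split the flow paths into three classes.

First, a path that meets $S$ leaves the gadget through an output $v\in S$. Such an output carries $\mu_v(\Lambda-18)/14\le\mu_v\Lambda/32$. So this class has weight at most $\rho\Lambda/32$. All other paths enter through escaping inputs.

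Second, let $\beta'$ be the weight of the escaping inputs that reach $t'$ by used edges. Such an input $v$ carries $\mu_v(\Lambda-14)/21\le\frac67\mu_v\Lambda/32$. So the paths through these inputs have weight at most $\frac67\beta'\Lambda/32$.

Third, let $F$ be the weight of the remaining paths. They enter through inputs of total weight at most $\beta''=\beta-\beta'$, and leave through outputs of total weight at most $1-\rho$. If $F>0$, summing their latencies and applying Cauchy–Schwarz gives

$$\Lambda F\ge\frac{21F^2}{\beta''}+\frac{14F^2}{1-\rho}.$$

By Cauchy–Schwarz again,

$$\Big(\frac{21}{\beta''}+\frac{14}{1-\rho}\Big)\Big(\frac67\beta''+\frac17(1-\rho)\Big)\ge\big(\sqrt{18}+\sqrt2\big)^2=32.$$

Hence $F\le\frac\Lambda{32}\big(\frac67\beta''+\frac17(1-\rho)\big)$.

Adding the three classes and using Lemma 8, we obtain

$$1\le\frac\Lambda{32}\Big(\rho+\frac67\beta+\frac17(1-\rho)\Big)\le\frac\Lambda{32}(1+\delta).$$

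So $L(H^B)\ge32/(1+\delta)$. The two cases differ by a factor of at least $\frac{40}{31(1+\delta)}>\frac{40}{31}-\varepsilon$. □

*Remark.* By Lemma 1, $L(H^B)$ is the minimum, over acyclic unit flows $g$, of the largest latency of an $s$–$t$ path in $G_g$. Adding $\varepsilon'x$ to every latency therefore changes $L(H^B)$ by at most $\varepsilon'h$, and Theorem 2 also holds for strictly increasing latencies. Its instances have polynomially many paths of constant length. Thus the dependence on the largest slope in the scheme of [13] cannot be removed, unless NP has quasi-polynomial-time algorithms. We leave open whether the best ratio achievable at depth $h$ tends to $4/3$ as $h$ grows.
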